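\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Neigh}{\mathrm{N}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Pairs}{\mathrm{Pairs}}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}

\title{An Exact Expansion Condition for Identifying Topic Models and
Latent Linear Models from Off-Diagonal Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

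\begin{document}
\maketitle

\begin{abstract}
Sparsity can make a latent variable model identifiable even when the hidden
variables are correlated. Anandkumar, Hsu, Javanmard and Kakade showed that a
generic topic-word matrix is determined by the second-order moment if its
support graph expands. We prove that, for almost every topic correlation matrix,
the off-diagonal entries of this moment are enough, and we find all the graphs
for which this is so. The true matrix is the unique sparsest explanation of
these entries if and only if its graph satisfies a weaker, local expansion
condition and is not one exceptional graph with three topics and six words.
Neither the graph nor the number of topics has to be known. As a consequence,
linear models with unknown noise variances are generically identifiable with no
additional rank condition. For $k\ge4$ hidden variables, as few as $k+3$
observed variables can suffice, which is beyond both the Anderson--Rubin
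condition and the Ledermann bound.
\end{abstract}

\section{Introduction}

Latent variable models describe many observed quantities through a smaller set
of hidden causes. The causes may be the topics of a document, the abilities
behind a set of test scores, or the common shocks in an economy. To interpret a
fitted model in these terms, one has to know that no equally simple model fits
the data as well. This is hardest to guarantee when the hidden variables are
correlated, because any invertible linear combination of them then explains the
second-order moments equally well.

Anandkumar, Hsu, Javanmard and Kakade~\cite{AHJK} resolved this ambiguity
through the graph that joins each topic to its words. Let $A\in\R^{n\times k}$
be the topic-word matrix and $\Phi$ the second moment of the topics. For a set
$S$ of topics let $\Neigh(S)$ be the set of words they generate, and let
$d_{\max}$ be the largest number of words in one topic. Their main
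theorem~\cite[Theorem~3.1]{AHJK} states that a generic $A$ can be read off from
$\Pairs=A\Phi A^\top$, as the sparsest basis of the column space, provided that
\begin{equation}\label{eq:global}
|\Neigh(S)|\ge |S|+d_{\max}\qquad\text{for all }S\subseteq[k]\text{ with }|S|\ge2 .
\end{equation}

This argument needs the column space, and so it needs the whole matrix $\Pairs$.
Often the diagonal is not available. In a linear model with a single noisy view,
each diagonal entry is shifted by an unknown noise variance. The same happens
for topic models of binary co-occurrence data~\cite{SP}. The usual remedy is to
restore the diagonal first, using only low rank, and to invoke sparsity
afterwards. The first step is much more demanding than the second. It requires
$n\ge3k$ in~\cite{AHJK} and $n\ge2k+1$ in the theorem of Anderson and
Rubin~\cite{AR}, whereas \eqref{eq:global} can hold with $n=k+3$. We show that
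for generic parameters these extra requirements are unnecessary: expansion
determines the diagonal too.

\subsection{Summary of contributions}

Write $d_j$ for the number of words of topic $j$. Our results concern the
\emph{local expansion} condition
\begin{equation}\label{eq:local}
|\Neigh(S)|\ge |S|+\max_{j\in S}d_j\qquad\text{for all }S\subseteq[k]\text{ with }|S|\ge2 ,
\end{equation}
which is implied by \eqref{eq:global}.

\paragraph{Identifiability from off-diagonal moments.}
The main result, Theorem~\ref{thm:main}, is a complete classification. For
almost every $(A,\Phi)$ with a given support graph, $A$ is the unique sparsest
matrix that reproduces the off-diagonal entries of $\Pairs$ if and only if the
graph satisfies \eqref{eq:local} and is not the \emph{triangle} described below.
Uniqueness is global. A competing matrix may have any support and any entries,
and it need not expand or be generic. It may also have a different number of
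columns, in which case we compare the models by counting free entries and topic
correlations together.

\paragraph{Comparison with the theorem of~\cite{AHJK}.}
Theorem~\ref{thm:main} uses less data and a weaker expansion condition, and it
has a converse. In exchange it excludes a null set of matrices $\Phi$, which
cannot be avoided (Remark~\ref{rem:null}). Two companion results separate these
changes. If the diagonal is given, then \eqref{eq:local} is necessary and
sufficient for every $\Phi$ (Theorem~\ref{thm:full}). If we keep exactly the
hypotheses of~\cite{AHJK} on $A$, and $d_{\max}\ge4$, then the diagonal can be
discarded for every such $A$ and almost every $\Phi$ (Theorem~\ref{thm:fixed}).
All three theorems are about exact moments. We give no efficient algorithm and
no sample complexity bound.

\paragraph{Examples of graphs.}
The following families show the range of the classification.

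\smallskip\noindent\emph{Disjoint topics.}
If no word is shared, \eqref{eq:local} asks only that each topic have two words.
Condition \eqref{eq:global} also restricts how unequal the topics may be, and it
already fails for sizes $2,2,3$.

\smallskip\noindent\emph{Chains of triples.}
Let $n=k+3$ and give topic $j$ the words $\{j,j+1,j+3\}$. Two topics share at
most one word, so they cover at least five. Adding a topic of larger index adds
a new word. Hence $|\Neigh(S)|\ge|S|+3$, and the model is identifiable for every
$k\ge4$. Only three of its words belong to a single topic. The vocabulary is as
small as possible, since \eqref{eq:local} forces $n\ge k+3$ when $k\ge3$.

\smallskip\noindent\emph{The triangle.}
For $k=3$ the chain has the topics $\{1,2,4\}$, $\{2,3,5\}$ and $\{3,4,6\}$.
Each pair of topics shares one word, and each topic has one private word. On an
open set of parameters there is a second, equally sparse model in which the
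shared and private words trade places (Proposition~\ref{prop:triangle}). This is
the only exception.

\subsection{Our techniques}

\paragraph{Counting parameters through a competitor.}
Suppose that a matrix $B$, no larger than $A$, fits $\Pairs$ after a diagonal
correction $\Delta$. We use $B$ and $\Delta$ to describe $(A,\Phi)$ with fewer
numbers than a generic pair needs. Transcendence degree makes this precise; the
use of algebraically independent parameters is familiar from rigidity
theory~\cite{Connelly}. Let $W=\Col(A)+\Col(B)$ have dimension $k+q$. This space
is determined by $B$ and the support of $\Delta$. Given $W$, a column of $A$
could cost up to $q$ further numbers. Local expansion lowers the cost to $q-1$.
The saving of one number per topic pays for all but $q$ of the unknown entries
of $\Delta$, and the symmetry of the moment matrix saves another $\binom q2$.
This rules out $q\ge4$.

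\paragraph{The inverse of the topic moment.}
For $q\le3$ the count can be tight. Apart from one elementary case, tightness
forces some entries of $\Phi^{-1}$ to be inner products of columns of $A$, with
weights given by $\Delta$. These identities are compatible with a generic $\Phi$
only on the triangle, where they produce the second model.

\subsection{Related work}

\paragraph{Identifiability of topic models.}
Besides expansion, the known routes to identifiability with correlated topics
include anchor words~\cite{AGM} and the sufficiently scattered
condition~\cite{HFS}. Both use non-negativity. Expansion conditions have been
extended to overcomplete models through higher-order moments~\cite{AHJanK}.
These works start from uncorrupted moments. Srisoparp and Ponnoprat~\cite{SP}
allow an unknown diagonal, and assume both anchors and the Anderson--Rubin
condition.

\paragraph{Sparsest bases and simple structure.}
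The approach of~\cite{AHJK} builds on the dictionary learning work of Spielman,
Wang and Wright~\cite{SWW}. Condition \eqref{eq:local} has older relatives. In
his analysis of simple structure, Reiers{\o}l~\cite{Reiersol} (see
also~\cite{AR}) requires that the rows with a zero in a given column have rank
$k-1$ even after one of them is deleted. For generic entries this is the
matching form of \eqref{eq:local} in Remark~\ref{rem:matching}. Sparsest bases
of generic matrices were studied by Hoffman and McCormick~\cite{HM}, and they
correspond to minimal presentations of transversal matroids~\cite{Bondy}.
Theorem~\ref{thm:full} is a graph version of these classical ideas, and we
include it because the main proof uses it. The new results are those in which
the diagonal is unknown.

\paragraph{Separating a diagonal from a low-rank matrix.}
Anderson and Rubin~\cite{AR} determine the diagonal, for every non-degenerate
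$\Phi$, if $A$ contains two disjoint submatrices of rank $k$ after the deletion
of any row. Hosszejni and Fr\"uhwirth-Schnatter~\cite{HFS22} show that this
holds generically when $|\Neigh(S)|\ge2|S|+1$ for all non-empty $S$. For generic
dense matrices, Bekker and ten Berge~\cite{BtB} prove uniqueness when
$(n-k)^2>n+k$, the bound of Ledermann~\cite{Ledermann}. When $(n-k)^2<n+k$, a
symmetric matrix of rank $k$ has more parameters than off-diagonal entries. All
chains of triples with $k\ge4$ lie in this range. Wilson and Worcester~\cite{WW}
observed that six variables can have two decompositions with three factors. The
triangle is an instance of their phenomenon in which both decompositions are
equally sparse.

\paragraph{Sparse factor models and latent structure learning.}
Sturma, Kranzlm\"uller, Portakal and Drton~\cite{SKPD} give sufficient graphical
criteria that extend those of~\cite{AR,BtB}, for uncorrelated factors and a
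known graph. (In that setting the triangle is identifiable.) With correlated
factors and an unknown graph, the results of~\cite{Silva,Bing} require several
pure children for each hidden variable. Dimension comparisons show that a
smallest model satisfies the same polynomial constraints as the true
one~\cite{Dong,Asiaee}. That conclusion does not by itself make the graph or the
parameters unique. We know of no earlier necessary and sufficient condition for
generic global identifiability with correlated factors, an unknown graph and
unknown noise variances.

\section{Model and conditions for identifiability}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th coordinate vector. The
number of non-zero entries of a vector or matrix is $\|\cdot\|_0$, and
$\Col(\cdot)$ is the column space. For $T\subseteq[n]$, the space of vectors in
$\R^n$ supported in $T$ is $\R^T$. The $j$-th column of $A$ is $a_j$, its
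support is $\Neigh_j$, and $d_j=|\Neigh_j|$. Thus
$\Neigh(S)=\bigcup_{j\in S}\Neigh_j$. Two matrices are \emph{equivalent} if they
differ by a permutation and a non-zero rescaling of the columns.

\subsection{Overview of the model}

A document has a hidden vector $h\in\R^k$ of topic proportions. Its words
$x_1,x_2,\dots$, encoded as coordinate vectors of $\R^n$, are independent given
$h$ and have conditional mean $Ah$. With $\Phi=\E[hh^\top]$, the second-order
moment is
\[
\Pairs:=\E[x_1x_2^\top]=A\Phi A^\top .
\]
We use only this factorization, so the entries of $A$ may have either sign. The
\emph{support graph} $\Hg$ joins topic $j$ to the words in $\Neigh_j$.

The identity matrix $I_n$ can serve as a topic-word matrix for any moment.
Identifiability therefore has to refer to the smallest explanation.

\begin{definition}\label{def:size}
A matrix $B\in\R^{n\times\ell}$ of full column rank $\ell\ge1$ \emph{explains}
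the off-diagonal entries of $\Pairs$ if $\Pairs-B\Gamma B^\top$ is diagonal for
some symmetric $\Gamma$. Its size is
\[
\size(B):=(\|B\|_0-\ell)+\binom{\ell}{2}.
\]
We write $B\preceq A$ if $\size(B)<\size(A)$, or if the sizes are equal and
$\ell\le k$.
\end{definition}

The size counts the entries that remain free after the columns are normalized,
together with the pairwise correlations of the topics. If $\ell=k$, then
$B\preceq A$ just means $\|B\|_0\le\|A\|_0$. Also $B\preceq A$ whenever $B$ has
no more columns and no more non-zero entries than $A$.

\begin{definition}\label{def:id}
The pair $(A,\Phi)$ is \emph{identifiable from off-diagonal moments} if every
$B\preceq A$ that explains the off-diagonal entries of $\Pairs$ is equivalent
to~$A$.
\end{definition}

We do not ask $\Gamma$ to be positive definite, which only strengthens the
positive results. In our counterexamples it is positive definite.

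\subsection{Conditions for identifiability}

\begin{condition}[Non-degeneracy]\label{cond:nondeg}
There are $k\ge2$ topics, each with at least two words. The matrix $A$ has full
column rank, and $\Phi$ is positive definite.
\end{condition}

We exclude a topic with one word because its variance appears only on the
diagonal of $\Pairs$.

\begin{condition}[Local expansion]\label{cond:local}
The support graph $\Hg$ satisfies \eqref{eq:local}.
\end{condition}

\begin{remark}\label{rem:matching}
Condition~\ref{cond:local} says that $|\Neigh(S)\setminus\Neigh_j|\ge|S|+1$ for
each $j$ and each non-empty $S\subseteq[k]\setminus\{j\}$. By Hall's theorem, it
holds if and only if, for every topic $j$ and word $i$, the other $k-1$ topics
can be matched to distinct words outside $\Neigh_j\cup\{i\}$. It can therefore
be tested with $nk$ matching computations.
\end{remark}

The next condition is Condition~3 of~\cite{AHJK}.

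\begin{condition}[Parameter genericity]\label{cond:generic}
Every $v\in\R^k$ with $\|v\|_0\ge2$ satisfies
$\|Av\|_0>|\Neigh(\supp v)|-\|v\|_0$.
\end{condition}

We call $(A,\Phi)$ a \emph{generic pair} if the non-zero entries of $A$ and the
entries of $\Phi$ on and above the diagonal are algebraically independent over
$\Q$. There are countably many rational polynomials, so for each support graph
Lebesgue almost every pair is generic.

\begin{remark}\label{rem:generic}
If $(A,\Phi)$ is a generic pair, then $A$ satisfies
Condition~\ref{cond:generic}.
\end{remark}

This is a variant of~\cite[Remark~2.2]{AHJK}. A proof is given in
Appendix~\ref{app:generic}.

\begin{definition}
The graph $\Hg$ is a \emph{triangle} if $k=3$ and, after relabeling, the sets
$\Neigh_j$ are $\{1,5,6\}$, $\{2,4,6\}$ and $\{3,4,5\}$. Any further words
belong to no topic.
\end{definition}

\section{Identifiability results}

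We begin with the case in which all of $\Pairs$ is known. Here $\Phi$ is
arbitrary.

\begin{theorem}[Identifiability from the full moment]\label{thm:full}
Assume Condition~\ref{cond:nondeg}.
\begin{itemize}
\item[(i)] Under Conditions~\ref{cond:local} and~\ref{cond:generic}, every
$B\in\R^{n\times k}$ with $\Col(B)=\Col(\Pairs)$ and $\|B\|_0\le\|A\|_0$ is
equivalent to $A$.
\item[(ii)] If Condition~\ref{cond:local} fails, then $\Pairs=B\Gamma B^\top$
for a positive definite $\Gamma$ and a matrix $B\in\R^{n\times k}$ with
$\|B\|_0\le\|A\|_0$ that is not equivalent to $A$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proof-full}. Our main theorem says that, with
one exception, the same graphs remain identifiable when the diagonal is lost.

\begin{theorem}[Identifiability from off-diagonal moments]\label{thm:main}
Fix a support graph $\Hg$ for which Condition~\ref{cond:nondeg} can hold, and
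consider the pairs $(A,\Phi)$ with this graph that satisfy it. The following are
equivalent.
\begin{itemize}
\item[(a)] $\Hg$ satisfies Condition~\ref{cond:local} and is not a triangle.
\item[(b)] Every generic pair is identifiable from off-diagonal moments.
\item[(c)] Almost every pair is identifiable from off-diagonal moments.
\end{itemize}
If they hold and $(A,\Phi)$ is generic, then $B\Gamma B^\top=\Pairs$ in every
explanation with $B\preceq A$. Thus the diagonal is determined as well.
\end{theorem}

The proof is in Section~\ref{sec:proof-main}. The exception comes from the
following construction, which is verified in Appendix~\ref{app:triangle}.

\begin{proposition}[The triangle]\label{prop:triangle}
Let the support graph of $A$ be a triangle. For all $\Phi$ in a non-empty open
set of positive definite matrices, there are a positive definite $\Gamma$ and a
matrix $B\in\R^{n\times3}$ of rank three, not equivalent to $A$, such that
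$\|B\|_0=\|A\|_0$ and $A\Phi A^\top-B\Gamma B^\top$ is diagonal.
\end{proposition}

\begin{remark}[The null set]\label{rem:null}
Theorem~\ref{thm:main} cannot hold for every $\Phi$. Suppose that topic $1$ has
two words, shares neither of them, and has $\Phi_{1j}=0$ for $j\ne1$. Then $a_1$
affects the off-diagonal entries only through the product of its two non-zero
entries, and their ratio is not determined.
\end{remark}

\begin{remark}[Probability constraints]
In a probabilistic topic model the non-zero entries of $A$ are positive, each
column of $A$ sums to one, and the entries of $\Phi$ sum to one. Identifiability
is unchanged by $(A,\Phi)\mapsto(AD,cD^{-1}\Phi D^{-1})$ for positive diagonal
$D$ and $c>0$. By Fubini's theorem, (a) therefore also gives identifiability for
almost every pair that satisfies these constraints.
\end{remark}

The last theorem replaces algebraic independence of the entries of $A$ by the
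explicit Condition~\ref{cond:generic}. As in the proof
of~\cite[Theorem~3.1]{AHJK}, the competitors have at most $d_{\max}$ words per
topic.

\begin{theorem}[A fixed topic-word matrix]\label{thm:fixed}
Let $k\ge2$, and let $A$ be any matrix of full column rank that satisfies
\eqref{eq:global} and Condition~\ref{cond:generic}, with $d_{\max}\ge4$. For
almost every positive definite $\Phi$ the following holds. If $B$ explains the
off-diagonal entries of $\Pairs$ and has at most $k$ columns, each with at most
$d_{\max}$ non-zero entries, then $B$ is equivalent to $A$.
\end{theorem}

The proof is in Section~\ref{sec:proof-fixed}.

\section{Application to general linear (single view) models}

Let $x=Ah+\varepsilon$ with all variables centered. Assume that the coordinates
of $\varepsilon$ are uncorrelated with each other and with $h$. The observed
covariance is
\[
\Sigma=A\Phi A^\top+D,\qquad D=\E[\varepsilon\varepsilon^\top]\ \text{diagonal}.
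\]
For this model, \cite[Section~5]{AHJK} assumes both \eqref{eq:global} and a
partition of the rows of $A$ into three blocks of rank $k$. Such a partition
forces $|\Neigh(S)|\ge3|S|$ for all $S$. For generic parameters it is not
needed.

\begin{corollary}\label{cor:single}
Consider all single view models on $n$ observed variables, with any number of
hidden variables and any noise variances, in which $(A,\Phi)$ is a generic pair
satisfying Conditions~\ref{cond:nondeg} and~\ref{cond:local} and $\Hg$ is not a
triangle. If two of them have the same covariance $\Sigma$, then they have the
same $k$ and the same $D$, and their parameters $(A,\Phi)$ agree up to a
permutation and rescaling of the hidden variables.
\end{corollary}

\begin{proof}
Let the coefficient matrices be $A$ and $A'$. Any two matrices are comparable
under $\preceq$, so we may assume $A'\preceq A$. The matrix $A'$ explains the
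off-diagonal entries of $A\Phi A^\top$. By Theorem~\ref{thm:main}, $A'$ is
equivalent to $A$ and $A'\Phi'A'^\top=A\Phi A^\top$. This gives $D'=D$. It also
gives the claim about $\Phi'$, because $A$ has full column rank.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHJanK}
A.~Anandkumar, D.~Hsu, M.~Janzamin, and S.~M. Kakade.
When are overcomplete topic models identifiable? Uniqueness of tensor Tucker
decompositions with structured sparsity.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{AHJK}
A.~Anandkumar, D.~Hsu, A.~Javanmard, and S.~M. Kakade.
Learning topic models and latent Bayesian networks under expansion constraints.
arXiv:1209.5350, 2012.

\bibitem{AR}
T.~W. Anderson and H.~Rubin.
Statistical inference in factor analysis.
In \emph{Proceedings of the Third Berkeley Symposium}, volume~5, pages 111--150,
1956.

\bibitem{AGM}
S.~Arora, R.~Ge, and A.~Moitra.
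Learning topic models---going beyond SVD. In \emph{FOCS}, 2012.

\bibitem{Asiaee}
A.~Asiaee, S.~Pal, J.~O'Quinn, and J.~P. Long.
Identifying and estimating sparsest representations of linear Gaussian causal
models with hidden confounding. arXiv:2611.39959, 2026.

\bibitem{BtB}
P.~A. Bekker and J.~M.~F. ten Berge.
Generic global identification in factor analysis.
\emph{Linear Algebra and its Applications}, 264:255--263, 1997.

\bibitem{Bing}
X.~Bing, F.~Bunea, Y.~Ning, and M.~Wegkamp.
Adaptive estimation in structured factor models with applications to overlapping
clustering. \emph{Annals of Statistics}, 48, 2020.

\bibitem{Bondy}
J.~A. Bondy. Presentations of transversal matroids.
\emph{Journal of the London Mathematical Society (2)}, 5, 1972.

\bibitem{Connelly}
R.~Connelly. Generic global rigidity.
\emph{Discrete and Computational Geometry}, 33, 2005.

\bibitem{Dong}
X.~Dong et al.
Score-based greedy search for structure identification of partially observed
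linear causal models. arXiv:2510.04378, 2025.

\bibitem{HM}
A.~J. Hoffman and S.~T. McCormick.
A fast algorithm that makes matrices optimally sparse.
In \emph{Progress in Combinatorial Optimization}. Academic Press, 1984.

\bibitem{HFS22}
D.~Hosszejni and S.~Fr\"uhwirth-Schnatter.
Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis.
arXiv:2211.00671, 2022.

\bibitem{HFS}
K.~Huang, X.~Fu, and N.~D. Sidiropoulos.
Anchor-free correlated topic modeling: identifiability and algorithm.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Ledermann}
W.~Ledermann.
On the rank of the reduced correlational matrix in multiple-factor analysis.
\emph{Psychometrika}, 2, 1937.

\bibitem{Reiersol}
O.~Reiers{\o}l.
On the identifiability of parameters in Thurstone's multiple factor analysis.
\emph{Psychometrika}, 15, 1950.

\bibitem{Silva}
R.~Silva, R.~Scheines, C.~Glymour, and P.~Spirtes.
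Learning the structure of linear latent variable models.
\emph{Journal of Machine Learning Research}, 7:191--246, 2006.

\bibitem{SWW}
D.~A. Spielman, H.~Wang, and J.~Wright.
Exact recovery of sparsely-used dictionaries. arXiv:1206.5882, 2012.

\bibitem{SP}
J.~Srisoparp and D.~Ponnoprat.
Discovering topics from linear autoencoders. arXiv:2610.34739, 2026.

\bibitem{SKPD}
N.~Sturma, M.~Kranzlm\"uller, I.~Portakal, and M.~Drton.
Matching criterion for identifiability in sparse factor analysis.
arXiv:2502.02986, 2025.

\bibitem{WW}
E.~B. Wilson and J.~Worcester.
The resolution of six tests into three general factors.
\emph{Proceedings of the National Academy of Sciences}, 25, 1939.

\end{thebibliography}

\appendix

\section{Proof of the theorems}

Throughout, $L=\Pairs=A\Phi A^\top$, $\Psi=\Phi^{-1}$ and $V=\Col(A)$. Under
Condition~\ref{cond:nondeg} we have $\Col(L)=V$ and $\ker L=V^\perp$. A vector
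$Av$ \emph{uses} topic $j$ if $v_j\ne0$. The following lemma contains everything
we need from expansion.

\begin{lemma}\label{lem:exp}
Let $A$ have full column rank $k\ge2$ and satisfy
Conditions~\ref{cond:local} and~\ref{cond:generic}.
\begin{itemize}
\item[(a)] $|\Neigh_j\setminus\Neigh_m|\ge2$ for $j\ne m$. In particular
$d_j\ge2$, and a topic with two words shares neither of them.
\item[(b)] If $w\in V$ uses $j$, then $\|w\|_0\ge d_j$, with equality only if
$w$ is a multiple of $a_j$. In particular every non-zero vector of $V$ has at
least two non-zero entries.
\item[(c)] For every word $i$, each vector of $V$ supported in
$\Neigh_j\cup\{i\}$ is a multiple of $a_j$. Consequently,
$e_i\in V+\R^{\Neigh_j}$ only if $i\in\Neigh_j$.
\item[(d)] Let $T\subseteq[n]$, and suppose that $U=V\cap\R^T$ has dimension
$u\ge2$. Put $s=|T|-u$. Then $d_j\le s$ for every topic $j$ used by a vector of
$U$. If \eqref{eq:global} holds, then $d_{\max}\le s$.
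\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:local} to $S=\{j,m\}$. For (b), let $w=Av$ and
$S=\supp v$. If $|S|\ge2$, then $\|w\|_0>|\Neigh(S)|-|S|\ge d_j$.

For (c), suppose that $w\in V$ is supported in $\Neigh_j\cup\{i\}$ and is not a
multiple of $a_j$. After subtracting a multiple of $a_j$, we may assume that $w$
is non-zero and does not use $j$. By (b), $w_{i'}\ne0$ for some
$i'\in\Neigh_j$. The vector $w-(w_{i'}/A_{i'j})a_j$ has at most $d_j$ non-zero
entries, and it uses $j$ and another topic. This contradicts (b). If
$e_i\in V+\R^{\Neigh_j}$ with $i\notin\Neigh_j$, then $V$ contains a vector
supported in $\Neigh_j\cup\{i\}$ whose $i$-th entry is $1$. We have just shown
that this is impossible.

For (d), choose a set $P\subseteq T$ of $u$ coordinates onto which $U$ projects
bijectively, and let $R=T\setminus P$. Then $U$ has a basis $(z_i)_{i\in P}$
with $z_i$ supported in $R\cup\{i\}$, so $\|z_i\|_0\le s+1$. If a vector of $U$
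uses $j$, then some $z_i$ does. Suppose that $d_j\ge s+1$. By (b), $z_i$ is a
multiple of $a_j$ and $\Neigh_j=R\cup\{i\}$. A second basis vector $z_{i'}$ is
then supported in $\Neigh_j\cup\{i'\}$, contrary to (c).

Finally assume \eqref{eq:global}. If some $z_i$ uses at least two topics, then
Condition~\ref{cond:generic} gives $s+1\ge\|z_i\|_0>d_{\max}$. Otherwise $U$ is
spanned by $u$ columns of $A$. Their supports lie in $T$, so
$|T|\ge u+d_{\max}$. In both cases $s\ge d_{\max}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}\label{sec:proof-full}

For (i), write $B=AM$ with $M$ invertible. Some term in the expansion of
$\det M$ is non-zero, so after permuting the columns of $B$ we have $M_{jj}\ne0$
for all $j$. By Lemma~\ref{lem:exp}(b), the $j$-th column of $B$ has at least
$d_j$ non-zero entries. Since $\|B\|_0\le\|A\|_0$, equality holds for each $j$,
and that column is a multiple of $a_j$.

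For (ii), take $S$ and $j\in S$ with $|S|\ge2$ and $|\Neigh(S)|<|S|+d_j$. The
set $R=\Neigh(S)\setminus\Neigh_j$ has at most $|S|-1$ elements. The columns
$a_m$ with $m\in S\setminus\{j\}$ span a space of dimension $|S|-1\ge1$. This
space therefore contains a vector $w\ne0$ with at most one non-zero entry in
$R$. If $w_i\ne0$ for some $i\in\Neigh_j$, replace $a_j$ by
$a_j-(A_{ij}/w_i)w$. The new column has at most $d_j$ non-zero entries and uses
at least two topics. Otherwise $\|w\|_0=1$, and we replace by $w$ one of the
columns that $w$ uses. In both cases we obtain $B=AM$ with $M$ invertible and
$\|B\|_0\le\|A\|_0$, and $B$ is not equivalent to $A$. Take
$\Gamma=M^{-1}\Phi M^{-\top}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Clearly (b) implies (c). Theorem~\ref{thm:full}(ii),
Proposition~\ref{prop:triangle} and Fubini's theorem show that (c) implies (a).
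It remains to prove that (a) implies (b), and the last assertion of the theorem.

\paragraph{Fields of definition.}
A subspace of $\R^n$ is \emph{defined over} a field $K\subseteq\R$ if it is
spanned by vectors with entries in $K$. Sums, intersections and orthogonal
complements of such subspaces are again defined over $K$, and so are their
images under matrices with entries in $K$. We write $K(x)$ for the field
generated over $K$ by the entries of $x$, and call its transcendence degree over
$K$ the \emph{cost} of $x$ over $K$. Costs add along a tower of fields.

If $x$ solves a system of linear equations over $K$ whose solution set has
dimension $m$, then the cost of $x$ is at most $m$. In particular, suppose that
$x$ has an entry equal to $1$ and lies in an $m$-dimensional subspace defined
over $K$. Then its cost is at most $m-1$, and if $m=1$ its entries lie in $K$.

\paragraph{The geometry of a competitor.}
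Let $B\in\R^{n\times\ell}$ explain the off-diagonal entries of $L$, and put
$V'=\Col(B)$. In the diagonal matrix $L-B\Gamma B^\top$, set to zero each entry
$(i,i)$ for which $e_i\in V'$. Call the result
$\Delta=\diag(\delta_1,\dots,\delta_n)$, and let $T=\{i:\delta_i\ne0\}$. Then
\begin{equation}\label{eq:delta}
\Col(L-\Delta)\subseteq V',\qquad\text{and}\qquad e_i\notin V'\ \text{ for all }i\in T .
\end{equation}
Define the subspaces
\[
W=V+V',\qquad U=V\cap\R^T,\qquad Z=\{Ly: y\in V'^{\perp}\},
\]
and the integers
\[
p=\dim(V\cap V'),\quad q=\ell-p,\quad r=k-p,\quad u=\dim U,\quad s=|T|-u .
\]
Thus $\dim W=k+q=\ell+r$, and $\ell\le k$ if and only if $q\le r$. The next
lemma uses only Condition~\ref{cond:nondeg}.

\begin{lemma}\label{lem:geom}
The following statements hold.
\begin{itemize}
\item[(a)] $W=V'+\R^T$, and $s\le q$.
\item[(b)] $Z=\{\Delta y:y\in V'^\perp\}$, $\dim Z=r$ and $Z\subseteq U$. The
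union of the supports of the vectors of $Z$ is $T$.
\item[(c)] If $V$ and $V'$ are defined over a field $K$ that contains the
entries of $\Delta$, then the cost of $L$ over $K$ is at most $\binom{p+1}2$.
\item[(d)] If $a_j\in Z$, then there is $y\in V'^\perp$ with
$a_m^\top y=\Psi_{mj}$ for all $m$. If in addition $a_m\in U$, then
\begin{equation}\label{eq:psi}
\Psi_{mj}=\sum_{i\in T}\frac{A_{im}A_{ij}}{\delta_i}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:delta}, $\R^T=\Col(\Delta)\subseteq V+V'$ and
$V=\Col(L)\subseteq V'+\R^T$. This gives the formula for $W$. The subspace
$V+\R^T$ of $W$ has dimension $k+s$, so $s\le q$.

(b) The matrix $L-\Delta$ is symmetric, so \eqref{eq:delta} gives $Ly=\Delta y$
for $y\in V'^\perp$. This proves the formula for $Z$ and the inclusion
$Z\subseteq V\cap\R^T$. The kernel of $L$ on $V'^\perp$ is $W^\perp$, so
$\dim Z=\dim W-\ell=r$. If $i\in T$, then $e_i\notin V'$. Hence some
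$y\in V'^\perp$ has $y_i\ne0$, and $(\Delta y)_i\ne0$.

(c) The matrix $L$ is a symmetric solution $M$ of the equations $My=0$ for
$y\in V^\perp$ and $My=\Delta y$ for $y\in V'^\perp$. These form a linear system
over $K$. Its homogeneous solutions are the symmetric matrices with columns in
$V\cap V'$, a space of dimension $\binom{p+1}2$.

(d) Write $a_j=Ly=\Delta y$ with $y\in V'^\perp$. Since $A$ has full column
rank, $A\Phi A^\top y=Ae_j$ gives $A^\top y=\Psi e_j$. Also
$y_i=A_{ij}/\delta_i$ for $i\in T$, which yields \eqref{eq:psi} when $a_m$ is
supported in $T$.
\end{proof}

\paragraph{The count.}
From now on $(A,\Phi)$ is a generic pair and Condition~\ref{cond:local} holds.
By Remark~\ref{rem:generic}, Lemma~\ref{lem:exp} applies. Rescale each column of
$A$ and of $B$ so that one of its entries equals $1$, and rescale $\Phi$ and
$\Gamma$ so that $L$ and $B\Gamma B^\top$ do not change. Adjoining the $k$ scale
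factors of $A$ to the new parameters recovers the old ones. Hence the remaining
$\|A\|_0-k$ non-zero entries of $A$ and the $\binom{k+1}2$ entries of $\Phi$ are
still algebraically independent. Since $\Q(\Psi)=\Q(\Phi)$, the entries of
$\Psi$ on and above the diagonal are algebraically independent over $\Q(A)$. In
particular, no entry of $\Phi$ or $\Psi$ is zero.

Let $K=\Q(B,\Delta)$. By Lemma~\ref{lem:geom}, the spaces $V'$, $W$ and $Z$ are
defined over $K$. Choose $J\subseteq[k]$ with $|J|=p$ and
\[
V=Z\oplus\spn\{a_j:j\in J\},
\]
and let $\tau$ be the cost of $(a_j)_{j\in J}$ over $K$.

\begin{lemma}\label{lem:count}
We have
\begin{equation}\label{eq:key}
\size(B)-\size(A)\ \ge\ (k-u)+\Big[\binom q2-s\Big]+\big[p(q-1)-\tau\big].
\end{equation}
Moreover $\tau\le pq$, and if $T\ne\emptyset$ then $\tau\le p(q-1)$.
\end{lemma}

\begin{proof}
The transcendence degree of $K$ over $\Q$ is at most $\|B\|_0-\ell+|T|$. The
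space $V$ is defined over $K'=K(a_j:j\in J)$. By Lemma~\ref{lem:exp}(c), every
column $a_m$ spans $V\cap\R^{\Neigh_m}$. As it has an entry equal to $1$, its
entries lie in $K'$. Therefore $K'(L)$ contains the entries of $A$, and also
those of $\Phi$, which we obtain from $L$ with a left inverse of $A$. By
Lemma~\ref{lem:geom}(c),
\[
\|A\|_0-k+\binom{k+1}2\ \le\ \|B\|_0-\ell+|T|+\tau+\binom{p+1}2 .
\]
The left side equals $\size(A)+k$. Substituting
\[
\|B\|_0-\ell=\size(B)-\binom{p+q}2,\qquad |T|=u+s,\qquad
\binom{p+q}2-\binom{p+1}2=\binom q2+p(q-1)
\]
gives \eqref{eq:key}.

For $j\in J$, the column $a_j$ lies in $W_j=W\cap\R^{\Neigh_j}$, which is
defined over $K$. So its cost is at most $\dim W_j-1$. Now $W_j\cap V$ is the
line through $a_j$, and $V$ has codimension $q$ in $W$. Hence
$\dim W_j\le q+1$, and $\tau\le pq$.

Suppose that $T\ne\emptyset$ and that $\dim W_j=q+1$ for some $j\in J$. Then
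$\R^T\subseteq W=V+W_j$, and Lemma~\ref{lem:exp}(c) gives
$T\subseteq\Neigh_j$. By Lemma~\ref{lem:geom}(b), $Z$ is then a non-zero
subspace of $V\cap\R^{\Neigh_j}$. So $a_j\in Z$, contrary to the choice of $J$.
Thus $\dim W_j\le q$ for all $j\in J$, and $\tau\le p(q-1)$.
\end{proof}

One small family has to be treated directly.

\begin{lemma}\label{lem:two}
If $k=2$, $\Neigh_1\cap\Neigh_2=\emptyset$ and $B\preceq A$, then $B$ is
equivalent to $A$.
\end{lemma}

\begin{proof}
All entries of $L$ indexed by $\Neigh_1\cup\Neigh_2$ are non-zero. So the
corresponding rows of $B$ are non-zero, and $\|B\|_0\ge\|A\|_0$. We have
$\size(A)=\|A\|_0-1$ and $\size(B)\ge\|B\|_0-1$, with equality only for
$\ell\le2$. Hence $\ell\le2$, each of these rows of $B$ has exactly one non-zero
entry, and all other rows vanish.

Take any $i\in\Neigh_1$ and $i'\in\Neigh_2$, and choose
$m\in\Neigh_1\setminus\{i\}$ and $m'\in\Neigh_2\setminus\{i'\}$. The submatrix
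of $L$ with rows $i,i'$ and columns $m,m'$ avoids the diagonal. It equals
$\diag(A_{i1},A_{i'2})\,\Phi\,\diag(A_{m1},A_{m'2})$, which is invertible. So
rows $i$ and $i'$ of $B$ are not proportional. It follows that $B$ has two
columns, with supports $\Neigh_1$ and $\Neigh_2$. The block of $L$ with rows
$\Neigh_1$ and columns $\Neigh_2$ has rank one and avoids the diagonal. It
determines both columns up to scale.
\end{proof}

\paragraph{Completion of the proof.}
Assume (a), and let $B\preceq A$. By Lemma~\ref{lem:two} we may exclude the case
of exactly two topics with disjoint supports. Write $g=\size(B)-\size(A)\le0$.
By the definition of $\preceq$,
\begin{equation}\label{eq:tie}
\text{if } g\ge0,\quad\text{then}\quad g=0\ \text{ and }\ q\le r .
\end{equation}

Suppose first that $T=\emptyset$. Then $u=s=r=0$ and $p=k$, so
Lemma~\ref{lem:count} gives $g\ge\binom q2+kq-\tau\ge0$. By \eqref{eq:tie},
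$q=0$. Thus $V'=V$ and $\|B\|_0=\|A\|_0$, and Theorem~\ref{thm:full}(i) shows
that $B$ is equivalent to $A$.

Now suppose that $T\ne\emptyset$. We derive a contradiction.
Lemma~\ref{lem:geom} gives $1\le r\le u$ and $s\le q$. Also $s\ge1$, because $V$
contains no coordinate vector. The first and third terms on the right of
\eqref{eq:key} are non-negative. The second is at least $\binom q2-q$, which is
never less than $-1$ and is positive for $q\ge4$. Hence
\[
1\le s\le q\le3 .
\]
If $u\ge2$, then $s\ge2$ by Lemma~\ref{lem:exp}(d). Three cases remain.

\medskip\noindent\emph{Case 1: $u=1$.}
Here \eqref{eq:key} gives $g\ge k-2$. So $k=2$, and \eqref{eq:tie} gives
$s\le q\le r\le1$. Therefore $|T|=2$, and $V$ contains a non-zero vector with at
most two non-zero entries. By Lemma~\ref{lem:exp}(a) and (b), one topic has two
words and the two supports are disjoint. We have excluded this.

\medskip\noindent\emph{Case 2: $u\ge2$ and $s=2$.}
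Let $S$ be the set of topics used by vectors of $U$. By Lemma~\ref{lem:exp}(d)
and (a), each of them has two words and shares neither. A vector that uses
$j\in S$ is therefore non-zero on all of $\Neigh_j$, so $\Neigh_j\subseteq T$.
Hence $U=\spn\{a_j:j\in S\}$, and Lemma~\ref{lem:geom}(b) gives $T=\Neigh(S)$.
Thus $|T|=2u$, so $u=s=2$; say $S=\{j,m\}$. The case $k=2$ has been excluded, so
\eqref{eq:key} gives $g\ge(k-2)-1\ge0$. By \eqref{eq:tie}, $r\ge q\ge2$, and
therefore $Z=U$. Since $a_j$ and $a_m$ have disjoint supports, \eqref{eq:psi}
gives $\Psi_{mj}=0$. This is a contradiction.

\medskip\noindent\emph{Case 3: $u\ge2$ and $s=q=3$.}
All three terms in \eqref{eq:key} are non-negative, so all of them vanish.
Together with \eqref{eq:tie}, this gives
\[
u=k,\qquad \tau=2p,\qquad r\ge3 .
\]
So $U=V$ and $|T|=k+3$. Lemma~\ref{lem:geom}(b) gives $T=\Neigh([k])$, and
Lemma~\ref{lem:exp}(d) gives $d_j\le3$ for all $j$. In particular each column of
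$A$ has cost at most $2$ over any field.

We claim that $a_j\in Z$ for every $j\notin J$. If not, then in the expression
of $a_j$ in $Z\oplus\spn\{a_{j'}:j'\in J\}$, some $a_m$ with $m\in J$ has a
non-zero coefficient. Put
$V_0=Z+\spn\{a_{j'}:j'\in J\setminus\{m\}\}\subseteq V$. Then
\[
a_m\in F:=\R^{\Neigh_m}\cap\big(V_0+\R^{\Neigh_j}\big),
\]
and $F$ is defined over the field $K(a_{j'}:j'\in J\setminus\{m\})$. By
Lemma~\ref{lem:exp}(a) there is a word $i\in\Neigh_m\setminus\Neigh_j$, and
$e_i\notin F$ by Lemma~\ref{lem:exp}(c). Hence $\dim F\le d_m-1\le2$, and $a_m$
has cost at most $1$ over that field. This gives $\tau\le2(p-1)+1$, contrary to
$\tau=2p$. The claim follows.

There are $r\ge3$ indices outside $J$, and every column of $A$ lies in $U$. By
\eqref{eq:psi}, three full columns of $\Psi$ have their entries in
$\Q(A,\Delta)$. Up to symmetry these are $3k-3$ different entries, and they are
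algebraically independent over $\Q(A)$. The cost of $\Delta$ is at most
$|T|=k+3$. So $3k-3\le k+3$, and since $k\ge r\ge3$ we get $k=r=3$.

Now \eqref{eq:psi} holds for all $m$ and $j$. No entry of $\Psi$ is zero, so
every two topics share a word. By Lemma~\ref{lem:exp}(a), each topic has exactly
three words and each pair shares exactly one. A word common to all three topics
would give $|\Neigh([3])|=7$, whereas $|\Neigh([3])|=|T|=6$. So the three shared
words are distinct and $\Hg$ is a triangle, contrary to (a).

\medskip
This proves (b). Finally, if $B$ is equivalent to $A$, then $L-B\Gamma B^\top$
is a diagonal matrix with columns in $V$. It is zero because $V$ contains no
coordinate vector. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:proof-fixed}

Since \eqref{eq:global} implies \eqref{eq:local}, Lemma~\ref{lem:exp} applies.
The field $\Q(A)$ is countable, so for almost every $\Phi$ the entries on and
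above the diagonal are algebraically independent over $\Q(A)$. Fix such a
$\Phi$. Then no entry of $\Psi$ is zero.

It is enough to treat $\ell=k$. Indeed, if $\ell<k$, we can append coordinate
vectors to $B$ until it has rank $k$, and pad $\Gamma$ with zeros. The result
satisfies the hypotheses, and it is not equivalent to $A$ because every
$d_j\ge2$. So let $\ell=k$, and rescale each column of $B$ to have an entry
equal to $1$. We use the notation of Lemma~\ref{lem:geom}; now $q=r$.

If $T=\emptyset$, then $V'=V$. By \eqref{eq:global} and
Condition~\ref{cond:generic}, a vector of $V$ with at most $d_{\max}$ non-zero
entries is a multiple of a column of $A$. So $B$ is equivalent to $A$. Suppose
instead that $T\ne\emptyset$, so that $1\le s\le q=r\le u$.

\medskip\noindent\emph{Case 1: $u=1$.}
Then $s=q=1$ and $|T|=2$. By Lemma~\ref{lem:exp}(b), $Z=U$ is spanned by a
column $a_j$ with $\Neigh_j=T$, and by Lemma~\ref{lem:exp}(a) the other columns
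vanish on $T$. Choose $m$ with $d_m=d_{\max}$, so that $m\ne j$. Since
$\Psi_{mj}\ne0$, Lemma~\ref{lem:geom}(d) shows that $a_m\notin V'$. Comparing
dimensions gives
\[
V'+\R^T=W=\R^T\oplus\spn\{a_{j'}:j'\ne j\}.
\]
So some column of $B$ has the form $x+w$, where $x\in\R^T$ and $w\in V$ uses $m$
but not $j$. It has $\|x\|_0+\|w\|_0\le d_m$ non-zero entries. By
Lemma~\ref{lem:exp}(b), $x=0$ and $w$ is a multiple of $a_m$. Thus $a_m\in V'$,
a contradiction.

\medskip\noindent\emph{Case 2: $u\ge2$.}
Lemma~\ref{lem:exp}(d) gives $s\ge d_{\max}\ge4$. Let
$Z'=\{\Delta y:y\in V^\perp\}$, which is defined over $\Q(A,\Delta)$. For
$y\in V^\perp$ we have $\Delta y=-(L-\Delta)y\in V'$, so $Z'\subseteq V'$. The
coordinate projection of $V^\perp$ to $\R^T$ is the orthogonal complement of $U$
in $\R^T$, so $\dim Z'=s$. Hence $V'$ is spanned by $Z'$ and $k-s$ columns of
$B$, each of cost at most $d_{\max}-1\le s-1$.

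Starting from $\Q(A)$, adjoin $\Delta$, then these columns, and then $L$. The
resulting field contains the entries of $\Phi$. We have $|T|\le k+s$ and
$p\le k-s$, so Lemma~\ref{lem:geom}(c) gives
\[
\binom{k+1}2\le(k+s)+(k-s)(s-1)+\binom{k-s+1}2 .
\]
Since $\binom{k+1}2-\binom{k-s+1}2=s(k-s)+\binom{s+1}2$, this reduces to
$\binom{s+1}2\le2s$. Thus $s\le3$, a contradiction. \qed

\section{Proof of Remark~\ref{rem:generic}}\label{app:generic}

Suppose that $v$ has support $S$, with $|S|\ge2$, and that $Av$ vanishes on
$|S|$ rows of $\Neigh(S)$. Rescale $v$ so that one entry equals $1$. In each of
these rows, select a non-zero entry of $A$ that lies in a column of $S$. The
equation $(Av)_i=0$ expresses the selected entry as a rational function of $v$
and the other entries of row $i$. So $\Q(A)$ is contained in a field generated
by $(\|A\|_0-|S|)+(|S|-1)$ elements. This contradicts the algebraic independence
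of the $\|A\|_0$ non-zero entries of $A$. \qed

\section{Proof of Proposition~\ref{prop:triangle}}\label{app:triangle}

Words that belong to no topic receive zero rows in $B$, so we may assume $n=6$.
After relabeling, and rescaling the columns,
\[
A=\begin{pmatrix}I_3\\ C\end{pmatrix},
\]
where $C\in\R^{3\times3}$ is zero exactly on its diagonal. For diagonal
$3\times3$ matrices $X$ and $Y$, consider $X-C^\top YC$. If
$\{j,j',m\}=\{1,2,3\}$, its $(j,j')$ entry is $-C_{mj}C_{mj'}Y_{mm}$. Hence
$(X,Y)\mapsto X-C^\top YC$ is a linear bijection onto the symmetric $3\times3$
matrices. The pairs for which $X$, $Y$ and $X-C^\top YC$ are all positive
definite form a non-empty open set. As $(X,Y)$ ranges over this set,
$\Phi=(X-C^\top YC)^{-1}$ ranges over a non-empty open set of positive definite
matrices.

For such a pair, put
\[
\Theta=\begin{pmatrix}X&0\\0&-Y\end{pmatrix},\qquad
B=\begin{pmatrix}X^{-1}C^\top\\ Y^{-1}\end{pmatrix},\qquad
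\Gamma=\big(Y^{-1}-CX^{-1}C^\top\big)^{-1}.
\]
The matrix
$\left(\begin{smallmatrix}X&C^\top\\ C&Y^{-1}\end{smallmatrix}\right)$ is
positive definite, because $Y^{-1}$ and its Schur complement $X-C^\top YC$ are.
Its other Schur complement is $Y^{-1}-CX^{-1}C^\top$, so $\Gamma$ exists and is
positive definite. Direct multiplication gives
\[
A^\top\Theta A=\Phi^{-1},\qquad A^\top\Theta B=0,\qquad B^\top\Theta B=-\Gamma^{-1}.
\]
Thus the $6\times6$ matrix $M=[A\,|\,B]$ satisfies
$M^\top\Theta M=\diag(\Phi^{-1},-\Gamma^{-1})$. So $M$ is invertible, and
inverting this identity gives
\[
A\Phi A^\top-B\Gamma B^\top=\Theta^{-1},
\]
which is diagonal. Both $A$ and $B$ have nine non-zero entries. The rows with a
single non-zero entry are $1,2,3$ in $A$ and $4,5,6$ in $B$, so the two matrices
are not equivalent. \qed

\end{document}
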